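# Finite state automata that maximize temporal information for every periphery

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Infomax maximizes the stochastic interaction of a recurrent network whose input units, the periphery, follow a prescribed Markov chain. Which automata are optimal depends on that chain. We ask whether one network can be optimal for all peripheries and also transmit its input without loss, as Linsker's Infomax principle demands. For $m$ binary input units, with optimality required for every first-order Markov chain on these units and every stationary distribution, the least possible number of binary internal units lies between $2m-3$ and $2m+2$. The factor two persists for approximate optimality: for fixed $\eta>0$ and large $m$, a deterministic lossless network with at most $(2-\eta)m$ units misses the maximal interaction by a fixed fraction in some stationary regime with cyclic input. In contrast, weakly non-deterministic networks with only $m+2$ units come arbitrarily close to the maximum for all peripheries. We also show that every finite automaton has a realization that is optimal for all peripheries, with a number of additional units that does not depend on its number of states.

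## 1 Introduction

Information maximization has been proposed as an organizing principle for both feedforward and recurrent neural systems. In Linsker's Infomax principle, a layer of cells should retain as much information about its input as possible (Linsker, 1988). In Temporal Infomax, a recurrent system should maximize its *stochastic interaction*, the divergence of its dynamics from that of independent units (Ay & Wennekers, 2003; Ay, 2015). The second principle favours systems whose global state is predictable although each unit, taken alone, is not.

Wennekers & Ay (2005) applied Temporal Infomax to systems driven by a fixed peripheral Markov chain. They obtained deterministic or weakly non-deterministic finite state automata, and they presented the principle as a complement to Linsker's. Their section 3.7 shows that the periphery matters: the same automaton can have maximal interaction for one input process and none for another.

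Related mathematical work describes the global maximizers of static multi-information (Ay & Knauf, 2006; Merkh & Montúfar, 2020), or maximizes stochastic interaction over the stationary distributions of a given network (Kanwal et al., 2017). We know of no previous study of automata that remain optimal when the periphery changes.

A nervous system, however, meets many environments with the same wiring. It can keep its interaction maximal in all of them by ignoring its input, and it can satisfy Linsker's principle in all of them by copying its input. The present paper asks whether it can do both, and how large it then has to be. It can, and it needs two internal units per input unit, up to an additive constant. Well below that size, the preference of Temporal Infomax for determinism is reversed: in the worst case over peripheries, deterministic lossless automata do markedly worse than weakly non-deterministic ones.

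The lower bounds rest on a connection with the rainbow cycle problem from the theory of fair division (Chaudhury et al., 2021). We use the idea of Sivashankar (2026) of counting paths against their vertex sets, and the random transversals of Akrami et al. (2022). Those works show that a rainbow cycle exists. Here this is not enough, because the cycle must also bias the activity of the units. Our constructions use two ideas from line coding, namely scrambling by a periodic sequence and the telescoping sums of spectral null codes (Marcus & Siegel, 1987).

Section 2 sets up the formalism, and section 3 illustrates the problem with small examples. Section 4 identifies the obstruction to optimality and states the theorems. Section 5 discusses their scope. Complete proofs are given in the appendix.

## 2 Temporal Infomax with an Unknown Periphery

We consider $m\ge1$ peripheral and $n\ge1$ internal units, all with values $\pm1$. The peripheral states form the alphabet $\Sigma=\{\pm1\}^m$, which has $s:=2^m$ *letters*. The internal states form the set $\Omega=\{\pm1\}^n$. Products of vectors are taken coordinatewise.

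As in Wennekers & Ay (2005), the global Markov kernel is

$$K(z',a'\mid z,a)=K'(z'\mid z,a)\,K^\partial(a'\mid a),\qquad z,z'\in\Omega,\quad a,a'\in\Sigma. \tag{1}$$

A *periphery* is any Markov kernel $K^\partial$ on $\Sigma$. It is *positive* if all its entries are positive, and *uniform* if they all equal $1/s$. It is *cyclic* if it runs deterministically around a list of distinct letters and sends all other letters into that list.

The internal kernel $K'$ is *parallel* if the internal units are updated independently given $(z,a)$. It is *deterministic* if each $(z,a)$ has a single internal successor. Deterministic kernels are parallel.

Let $p$ be a stationary distribution of $K$, and let $(X,A)$ and $(X',A')$ be consecutive states of the stationary chain. The stochastic interaction is the sum of a peripheral term, which does not involve $K'$, and the internal interaction (Wennekers & Ay, 2005, section 4.1)

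$$I(p,K')=\sum_{\nu=1}^nH(X'_\nu\mid X_\nu)-H(X'\mid X,A)\ \le\ n\ln2. \tag{2}$$

We call unit $\nu$ *balanced* if $(X_\nu,X'_\nu)$ is uniform on $\{\pm1\}^2$. By stationarity, this is equivalent to $H(X'_\nu\mid X_\nu)=\ln2$, and also to

$$\mathbb E\,X_\nu=0,\qquad \mathbb E\,X_\nu X'_\nu=0. \tag{3}$$

Thus equality holds in (2) exactly when all units are balanced and $K'$ is deterministic on the support of $p$.

We say that $K'$ is *optimal* for a periphery if $I(p,K')=n\ln2$ for every stationary $p$. Including all stationary distributions makes the property independent of the initial state. The *guaranteed interaction* of $K'$ is

$$J(K'):=\inf_{K^\partial}\ \inf_{p\text{ stationary}}I(p,K'), \tag{4}$$

and $K'$ is *universally optimal* if $J(K')=n\ln2$.

Linsker's principle concerns the mutual information between the input $A$ and the response $X'$, which is at most $H(A)$. We call $K'$ *lossless* if this bound is attained, that is, if $H(A\mid X')=0$, for every periphery and every stationary distribution.

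More general tasks are described by automata. An *automaton* is a finite set $Q$ with a transition table $(q,a)\mapsto qa$, extended to words in the usual way. A kernel $K'$ *realizes* $Q$ if there are a set $Z\subseteq\Omega$ and a surjection $\pi:Z\to Q$ such that

$$z\in Z,\quad K'(z'\mid z,a)>0\quad\Longrightarrow\quad z'\in Z,\quad \pi(z')=\pi(z)a. \tag{5}$$

With initial and accepting states chosen through $\pi$, the network then recognizes the same language as $Q$.

The automaton is *counter-free* if for every word $w$ there is a $j$ with $qw^{j+1}=qw^j$ for all $q$. These automata recognize the star-free languages (McNaughton & Papert, 1971). The simplest one that we need is the *relay*, given by $Q=\Sigma$ and $qa=a$.

Each of our constructions encodes the states of a machine injectively as a subset $Z$ of $\Omega$. States outside $Z$ are always sent to one fixed state of $Z$, so they carry no stationary probability. With this convention, our realizations of the relay are lossless.

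## 3 Examples for optimal and non-optimal systems

### 3.1 Copying the input

Let $n=m$ and $z'=a$. This kernel is lossless, and it is optimal for the uniform periphery. For that one environment, therefore, both principles can be met with $m$ units. Under constant input every unit is constant, so $J=0$.

### 3.2 A free-running clock

Let $n=2$ and $(z'_1,z'_2)=(z_2,-z_1)$, whatever the input. The system runs through the states $(c(t),c(t+1))$, $t\in\mathbb Z_4$, where

$$(c(0),c(1),c(2),c(3))=(+1,+1,-1,-1). \tag{6}$$

Both units are balanced, so the clock is universally optimal. Duplicating a unit shows that the bound (2) is attained for every $n\ge2$ and every periphery. Optimal kernels are thus global solutions of the Temporal Infomax problem. The clock, of course, does not react to its input.

### 3.3 Masking the input

The two examples can be combined on $m+2$ units. Two units run the clock, and the others display the last letter multiplied by $c(t)$. The letter can be recovered from the internal state, and constant input now leaves all units balanced.

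A cyclic periphery can nevertheless cancel the mask. Take $m=2$, and let the input at time $t$ be $(c(t+1),c(t+2))$, which runs through all four letters. At time $t+1$ the two data units show

$$c(t+1)^2=1\qquad\text{and}\qquad c(t+1)c(t+2)=(-1)^{t+1}.$$

Each is predictable from its own past, and the interaction drops from $4\ln2$ to $2\ln2$.

A cyclic periphery has period at most $s$. This suggests a clock whose period exceeds $s$, at a cost of about $m$ further units. We will see that this remedy works, and that no other exact solution saves more than a few units.

## 4 Analytical Results

Section 4.1 translates universal optimality into a property of the state transition graph. Section 4.2 states the resulting bounds and the matching constructions.

### 4.1 Rainbow cycles

A *relay set* of $K'$ is a non-empty set $Z\subseteq\Omega$ with maps $\delta:Z\times\Sigma\to Z$ and $\lambda:Z\to\Sigma$ such that

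$$K'(\delta(z,a)\mid z,a)=1,\qquad\lambda(\delta(z,a))=a \tag{7}$$

for all $z\in Z$ and $a\in\Sigma$. We extend $\delta$ to words, call $\lambda(z)$ the *label* of $z$, and write $Z_a=\lambda^{-1}(a)$. Every $Z_a$ is non-empty, so $|Z|\ge s$.

*A lossless kernel has a relay set if it is deterministic or optimal for the uniform periphery.* To see this, let $Z$ be a closed irreducible class of the averaged kernel $s^{-1}\sum_aK'(z'\mid z,a)$. The product of its stationary distribution with the uniform distribution on $\Sigma$ is stationary for the uniform periphery, and it is positive on $Z\times\Sigma$. Under either hypothesis $H(X'\mid X,A)=0$, which provides $\delta$. The identity $H(A\mid X')=0$ provides $\lambda$.

Consider the directed graph on $Z$ with edges $z\to\delta(z,a)$. A set of states is *rainbow* if its labels are distinct. Let

$$z_0\to z_1\to\dots\to z_{\ell-1}\to z_0,\qquad\ell\ge1,$$

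be a cycle whose vertex set is rainbow, and read indices modulo $\ell$. The letters $a_i=\lambda(z_{i+1})$ are distinct, so the rule $a_i\mapsto a_{i+1}$ defines a cyclic periphery. The uniform distribution on the pairs $(z_i,a_i)$ is stationary for it. Hence *every rainbow cycle is a stationary regime of the network under some cyclic periphery.*

If $K'$ is optimal for all cyclic peripheries, all units are balanced along each rainbow cycle. Therefore

$$4\mid\ell\qquad\text{and}\qquad z_0+\dots+z_{\ell-1}=0. \tag{8}$$

A *diamond* from $z$ to $z''$ consists of two paths $z\to y\to z''$ and $z\to\tilde y\to z''$ with $y\ne\tilde y$. Equation (8) has the following consequence.

> **(D)** If a rainbow set contains a diamond from $z$ to $z''$, then it contains no walk from $z''$ to $z$.

Indeed, a closed walk in a rainbow set decomposes into rainbow cycles. Its states, counted with multiplicity, therefore sum to zero. A return walk would close up both sides of the diamond, and the two sums would differ by $y-\tilde y\ne0$.

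The lower bounds come from showing that a small relay set cannot avoid such returns.

### 4.2 Theorems

The main result determines, up to five units, the size at which the two Infomax principles become compatible for all peripheries.

**THEOREM 4.1.** *For every $m\ge1$ there is a deterministic, lossless and universally optimal kernel with $2m+2$ internal units. Conversely, every lossless kernel that is universally optimal, whether parallel or not, satisfies*

$$n\ge2m-3. \tag{9}$$

For deterministic kernels, the factor two remains necessary when we only ask for interaction close to the maximum.

**THEOREM 4.2.** *For every $\eta\in(0,1)$ there are $\gamma>0$ and $m_0$ with the following property. If $m\ge m_0$ and $n\le(2-\eta)m$, then for every deterministic lossless kernel there are a cyclic periphery and a stationary distribution $p$ with*

$$I(p,K')\le(1-\gamma)\,n\ln2. \tag{10}$$

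The situation changes if either the periphery or the network is slightly noisy.

**THEOREM 4.3.** *(a) The least number of internal units of a lossless kernel that is optimal for all positive peripheries is $m+2$.*

*(b) For every $n\ge m+2$ and $\varepsilon>0$ there is a lossless parallel kernel with $J(K')>n\ln2-\varepsilon$ in which every $(z,a)$ has at most two internal successors.*

The kernels in (b) are weakly non-deterministic in the sense of Wennekers & Ay (2005), who allow $n+1$ successors. Together with Theorem 4.1, they show that worst-case Temporal Infomax has no solution over a whole range of network sizes.

**COROLLARY 4.4.** *If $m+2\le n\le2m-4$, the supremum of $J$ over lossless kernels equals $n\ln2$ and is not attained.*

Finally, universal optimality does not restrict which regular languages a network can recognize. Its cost is bounded in terms of the size of the periphery alone.

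**THEOREM 4.5.** *(a) Every automaton with at most $2^k$ states is realized by a deterministic, universally optimal kernel with $k+16m+5$ internal units.*

*(b) If the automaton is counter-free, $k+m+2$ units suffice.*

*(c) For every $k\ge m$ there is a counter-free automaton with $2^k$ states whose universally optimal realizations all have at least $k+m-3$ units.*

## 5 Summary and Discussion

We have compared Linsker's Infomax with Temporal Infomax for a network that does not know its periphery. The number of internal units needed for lossless transmission depends on what is required of the interaction:

| Requirement | Least number of units |
|---|---|
| optimal for the uniform periphery | $m$ |
| optimal for all positive peripheries | $m+2$ |
| within $\varepsilon$ of optimal for all peripheries, internal noise allowed | at most $m+2$ |
| optimal for all peripheries | between $2m-3$ and $2m+2$ |

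The last line is expensive because a cyclic input can lock to the internal dynamics. A deterministic network can prevent this with a clock slower than every such input. Theorems 4.1 and 4.2 show that it cannot do so with substantially fewer units, however it is designed.

These results give weakly non-deterministic transitions a function. For a fixed periphery and $n\ge2$, they never occur in the support of a global maximizer, since they add entropy in (2). Against an unknown periphery, rare random decisions of a single unit gain an amount of interaction proportional to $n$ over every deterministic lossless network. This holds for large $m$ whenever $m+2\le n\le(2-\eta)m$.

Some limits should be kept in mind. The deterministic constructions assume that the input is a first-order Markov chain on the $m$ peripheral units, and they do not cover environments with hidden memory. Losslessness means that the last letter can be read from the current internal state alone. The units may compute arbitrary Boolean functions, and we make no claim that a learning rule finds the optimal networks. The exact additive constant in Theorem 4.1 and the best coefficient of $m$ in Theorem 4.5(a) remain open.

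## A Proofs

We begin with the masking construction. It uses a de Bruijn cycle of order $d$, that is, a cyclic sequence of $2^d$ signs in which each word of length $d$ occurs exactly once. Such cycles exist for every $d$ (de Bruijn, 1946).

**LEMMA A.1.** *Let $Q$ be counter-free with $|Q|\le2^k$, let $r\ge0$, and put $P=2^{r+2}$. The automaton $Q\times\mathbb Z_P$ with $(q,t)a=(qa,t+1)$ has an injective encoding on $k+r+2$ units that is optimal for every periphery in whose transition graph each recurrent letter lies on a cycle of length at most $2^r$.*

*In particular, $r=0$ covers all positive peripheries and $r=m$ covers all peripheries.*

PROOF. We first choose a mask $c:\mathbb Z_P\to\{\pm1\}$ such that, for each $t$,

$$\text{the pairs }\big(c(t+i2^r),\,c(t+1+i2^r)\big),\ i=0,1,2,3,\text{ are distinct.} \tag{11}$$

For $r=0$ take (6). For $r\ge1$ put

$$c(t)=\begin{cases}(-1)^{\lfloor t/2^r\rfloor},&t\text{ even},\\ (-1)^{\lfloor t/2^{r+1}\rfloor},&t\text{ odd}.\end{cases}$$

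As $i$ varies, $c(t+i2^r)$ alternates if $t$ is even, and it runs through a cyclic shift of $(+,+,-,-)$ if $t$ is odd. One of $t,t+1$ is even and the other is odd, so (11) follows.

Let $\alpha:Q\to\{\pm1\}^k$ be injective, and let $g$ be a de Bruijn cycle of order $r+2$. Encode $(q,t)$ as

$$\big(c(t)\alpha(q),\ g(t),\dots,g(t+r+1)\big).$$

The last $r+2$ units determine $t$, and the first $k$ then determine $q$. In every stationary distribution $t$ is uniform, so the last $r+2$ units are balanced.

We claim that every stationary distribution of the triple $(q,t,a)$ is invariant under $t\mapsto t+2^r$. It suffices to consider the unique stationary distribution on a closed irreducible class $C$.

Let $(q,t,a)\in C$. The letter $a$ is recurrent, so the periphery can emit a word $w$ of length $d$, with $1\le d\le2^r$, that starts with $a$ and is followed by $a$ again. Repeating $w$ keeps the chain in $C$. Since $Q$ is counter-free, this leads to two states $(q^*,t^*,a)$ and $(q^*,t^*+d,a)$ of $C$.

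The shift $t\mapsto t+d$ commutes with the transition kernel. It therefore maps $C$ to a closed irreducible class that meets $C$, hence onto $C$, and it preserves the stationary distribution of $C$. The number $\gcd(d,P)$ is a power of two not exceeding $2^r$. Thus $2^r$ is a multiple of $d$ modulo $P$, which proves the claim.

By the claim and (11), the pair $(c(t),c(t+1))$ is uniform conditionally on $(q,a)$. The same is then true of

$$\big(c(t)\alpha_\nu(q),\ c(t+1)\alpha_\nu(qa)\big).$$

So the first $k$ units are balanced as well. The kernel is deterministic, and hence optimal. □

The next lemma is the core of the lower bound. It counts paths as in Sivashankar (2026), but only those along which every second state can be bypassed through a diamond.

**LEMMA A.2.** *If $K'$ is optimal for all cyclic peripheries, every relay set of $K'$ has more than $s^2/16$ states.*

PROOF. Suppose that $N:=|Z|\le s^2/16$. Since $N\ge s$, we have $s\ge16$. Put $j=s/8$ and fix $z_0\in Z$.

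*Construction of paths.* We build a path $z_1,\dots,z_{2j}$ in rounds $i=0,\dots,j-1$, using up three letters per round. At the start of round $i$ there are $u_i=s-3i$ unused letters. Call an ordered pair $(a,b)$ of distinct unused letters *admissible* if some third unused letter $\tilde a$ satisfies

$$\delta(z_{2i},\tilde ab)=\delta(z_{2i},ab).$$

For fixed $b$, the map $a\mapsto\delta(z_{2i},ab)$ on the other unused letters takes values in $Z_b$. A pair is inadmissible only if $a$ is the sole preimage of its image, and this happens for at most $|Z_b|$ letters $a$. Hence at least $u_i(u_i-1)-N$ pairs are admissible.

Choose an admissible pair, and let $\tilde a$ be its first witness in a fixed order of $\Sigma$. Set

$$z_{2i+1}=\delta(z_{2i},a),\qquad y_i=\delta(z_{2i},\tilde a),\qquad z_{2i+2}=\delta(z_{2i},ab),$$

and mark $a,\tilde a,b$ as used. The labels along the path record the chosen pairs, so different choices give different paths. The set $S=\{z_1,\dots,z_{2j}\}$ together with all the $y_i$ is rainbow.

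*The set $S$ determines the path.* We show that the graph induced on $S$ is acyclic. A cycle in $S$ would have at least four vertices by (8). Let $z_f$ and $z_h$ be its vertices of least and greatest index, so that $h\ge f+3$. Choose the even number $2i\in\{f,f+1\}$. Then $2i+2\le h$.

We can walk within $S$ from $z_{2i+2}$ along the path to $z_h$, along the cycle to $z_f$, and along the path to $z_{2i}$. But the rainbow set $S\cup\{y_i\}$ contains a diamond from $z_{2i}$ to $z_{2i+2}$. This contradicts (D).

An acyclic directed graph has at most one path through all its vertices, so $S$ determines the path.

*Counting.* Put $x_i=(u_i-1)/s$. These numbers form a decreasing arithmetic progression with $x_0\ge15/16$ and $x_{j-1}>5/8$. Round $i$ offers at least $s^2(x_i^2-1/16)>0$ choices. Therefore

$$\prod_{i=0}^{j-1}s^2\Big(x_i^2-\frac1{16}\Big)\ \le\ \binom N{2j}\ \le\ \Big(\frac{eN}{2j}\Big)^{2j}\ \le\ \Big(\frac{e^2s^2}{16}\Big)^j. \tag{12}$$

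The function $\ln(x^2-1/16)$ is concave for $x>1/4$. So the geometric mean of the numbers $x_i^2-1/16$ is at least that of the first and the last, which is at least

$$\sqrt{\frac{209}{256}\cdot\frac{21}{64}}>\frac12.$$

Since $e^2/16<1/2$, this contradicts (12). □

**PROOF OF THEOREM 4.1.** For the construction, apply Lemma A.1 to the relay with $k=r=m$. Conversely, a lossless universally optimal kernel has a relay set by section 4.1. Lemma A.2 gives $2^n>2^{2m-4}$, which is (9). □

**PROOF OF THEOREM 4.2.** Let $Z$ be a relay set, which exists by section 4.1. In particular $n\ge m$. Put

$$F=2^{n-m+1},\qquad L=nF,\qquad D=\Big\lfloor\frac s{8L}\Big\rfloor=\Big\lfloor\frac{2^{2m-n-4}}n\Big\rfloor.$$

Since $2m-n\ge\eta m\ge\eta n/2$, we can choose $m_0=m_0(\eta)$ so that $D\ge2^{\eta n/3}$. In particular $L\le s/8$. Call a letter $a$ *light* if $|Z_a|\le F$. More than $s/2$ letters are light.

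*A small set that can be entered from everywhere.* This step follows Akrami et al. (2022). Fix $L$ light letters, and pick one state uniformly and independently from each of the corresponding sets $Z_a$. A given $z\in Z$ has no successor among the chosen states with probability at most $(1-1/F)^L\le e^{-n}$. As $2^ne^{-n}<1$, there is a rainbow set $T$ of $L$ states in which every $z\in Z$ has a successor. Mark the labels of $T$ as used.

*Wide diamonds.* For each $y\in T$ in turn, we choose an unused light letter $b_y$ and a set $U_y$ of $D$ further unused letters such that

$$y^*:=\delta(y,ab_y)\quad\text{is the same for all }a\in U_y.$$

We then mark these $D+1$ letters as used. The whole procedure uses at most $L(D+2)\le3s/8$ letters. So an unused light letter $b_y$ is always available, along with at least $s/2$ other unused letters. The map $a\mapsto\delta(y,ab_y)$ takes at most $F$ values, and it is therefore constant on at least $s/(2F)\ge D$ of those letters.

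Let $f(y)\in T$ be a successor of $y^*$. The map $f:T\to T$ has a cycle $y_1,\dots,y_\ell$. The sets $Y_i=\{\delta(y_i,a):a\in U_{y_i}\}$ have $D$ elements each. For every choice of states $x_i\in Y_i$,

$$y_1\to x_1\to y_1^*\to y_2\to\dots\to y_\ell\to x_\ell\to y_\ell^*\to y_1 \tag{13}$$

is a rainbow cycle of length $3\ell$.

*A biased choice.* We use the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972): a subset of $\{\pm1\}^n$ with more than $\sum_{i\le d}\binom ni$ elements takes all sign patterns on some set of more than $d$ coordinates.

Let $h_2$ be the binary entropy in bits, and choose $\beta\in(0,1/2)$ with $h_2(\beta)<\eta/3$. Then

$$\sum_{i\le\beta n}\binom ni\le2^{nh_2(\beta)}<D.$$

So each $Y_i$ takes all sign patterns on a set $R_i$ of at least $\beta n$ coordinates.

For $\xi\in\{\pm1\}^n$, choose $x_i(\xi)\in Y_i$ so that it agrees with $\xi$ on $R_i$ and depends only on the restriction of $\xi$ to $R_i$. Let $\mu(\xi)$ be the mean of the $3\ell$ states in (13).

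For uniformly random $\xi$ we have $\mathbb E\langle\xi,x_i(\xi)\rangle=|R_i|$. The states $y_i$ and $y_i^*$ do not depend on $\xi$, so their expected inner products with $\xi$ vanish. Hence $\mathbb E\langle\xi,\mu(\xi)\rangle\ge\beta n/3$, and some choice gives

$$\sum_\nu|\mu_\nu|\ge\beta n/3.$$

By section 4.1, this cycle is a stationary regime under a cyclic periphery, with $\mathbb EX'_\nu=\mu_\nu$. Pinsker's inequality gives

$$H(X'_\nu\mid X_\nu)\le H(X'_\nu)\le\ln2-\mu_\nu^2/2.$$

With the Cauchy–Schwarz inequality we obtain

$$I(p,K')\le n\ln2-\frac12\sum_\nu\mu_\nu^2\le n\ln2-\frac{\beta^2n}{18}.$$

This is (10) with $\gamma=\beta^2/(18\ln2)$. □

**PROOF OF THEOREM 4.3.** (a) Lemma A.1, applied to the relay with $r=0$, gives a kernel with $m+2$ units.

Conversely, a lossless kernel that is optimal for all positive peripheries has a relay set $Z$. Fix a letter $a$. Take a positive memoryless periphery that emits $a$ with probability $9/10$, and a stationary distribution on $Z\times\Sigma$. Since $\lambda(X)$ is the previous input, the event $\{X\in Z_a,\ A=a\}$ has probability $81/100>3/4$.

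Each of the four values of $(X_1,X'_1)$ has probability $1/4$, so all four occur on this event. On it, $X'=\delta(X,a)$ is a function of $X$. Hence $|Z_a|\ge4$ for every $a$, and $2^n\ge4s$.

(b) Let $c$ be as in (6). Encode the last letter $q$ and a clock value $t\in\mathbb Z_4$ as $(c(t)q,\ c(t),\ c(t+1))$. If $n>m+2$, let the remaining units also display $c(t)$. The clock advances by one in each step, except that at $t=0$ it stays with probability $\theta\in(0,1)$.

Since $c(0)=c(1)$, the two possible successors at $t=0$ differ in a single unit. The kernel is therefore parallel. It is also lossless, and $H(X'\mid X,A)\le h_2(\theta)\ln2$.

For any periphery, the global kernel on the encoded states is a product $K_1\otimes K_2$, where $K_1$ acts on $(q,a)$ and $K_2$ on the clock. The clock is irreducible and aperiodic. Letting $j\to\infty$ in $p=p(K_1^j\otimes K_2^j)$ shows that every stationary $p$ is the product of its $(q,a)$-marginal and the stationary distribution of the clock. Thus the clock transition $(t,t')$ is independent of $(q,a)$, and its distribution depends only on $\theta$.

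As $\theta\to0$, this distribution tends to that of $(t,t+1)$ with $t$ uniform. For that limit all units are balanced, conditionally on any $(q,a)$. Hence each $H(X'_\nu\mid X_\nu)$ tends to $\ln2$ uniformly in $K^\partial$ and $p$, and $J(K')\to n\ln2$. □

**PROOF OF COROLLARY 4.4.** The supremum is given by Theorem 4.3(b). A kernel attaining it would contradict (9). □

**PROOF OF THEOREM 4.5.** Part (b) is Lemma A.1 with $r=m$.

For (c), let $Q$ be the disjoint union of $2^{k-m}$ copies of the relay, that is, a relay together with a static memory of $k-m$ bits. In a realization, the preimages of the copies are disjoint, non-empty and closed under all transitions. Each therefore contains a closed irreducible class of the averaged kernel of section 4.1. If the realization is universally optimal, it is deterministic on that class, and $\pi$ supplies the labels of a relay set. Lemma A.2 gives $2^n>2^{k-m}\,2^{2m-4}$, so $n\ge k+m-3$.

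For (a), the argument of Lemma A.1 does not apply, because a general automaton may itself have a long period. Instead we update its state once every eight steps and make the sums behind (3) telescope.

*A buffer.* Introduce a blank symbol that acts on $Q$ as the identity. Let $B$ consist of the words of length 15 formed by some blanks followed by some letters. Reading $a$ deletes the first symbol and appends $a$. This automaton is counter-free, and $|B|=\sum_{j=0}^{15}s^j<2^{15m+1}$. By Lemma A.1, the automaton $B\times\mathbb Z_{4s}$ has a universally optimal encoding on $16m+3$ units.

*The enlarged automaton.* Its states are the triples $(q,v,t)\in Q\times B\times\mathbb Z_{4s}$. Since $8\mid4s$, the *phase* $i=t\bmod8$ is well defined. Write the last $8+i$ symbols of $v$ as $wv'$, with $|w|=8$ and $|v'|=i$.

On input $a$, the pair $(v,t)$ is updated as above. The component $q$ is unchanged if $i<7$, and it is replaced by $qw$ if $i=7$. Thus $q$ and $w$ stay constant through each block of phases $0,\dots,7$. The map

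$$\pi(q,v,t)=qwv'$$

commutes with the transitions. It is surjective, as the blank buffer shows.

*Encoding $q$.* Fix an injection $\alpha:Q\to\{\pm1\}^{k+2}$. For each word $w$ of eight symbols, choose $\rho_w:Q\to\{\pm1\}^{k+2}$ so that the three maps

$$q\mapsto\rho_w(q),\qquad q\mapsto\rho_w(q)\alpha(q),\qquad q\mapsto\rho_w(q)\alpha(qw) \tag{14}$$

are injective. This can be done one state at a time, since the earlier states exclude at most $3(|Q|-1)<2^{k+2}$ values.

Write $x=\alpha(q)$, $y=\rho_w(q)$ and $\hat x=\alpha(qw)$. In phases $0,\dots,7$, let $k+2$ further units display

$$x,\quad xy,\quad-x,\quad-xy,\quad y,\quad\hat xy,\quad-y,\quad-\hat xy. \tag{15}$$

The first $16m+3$ units determine $(v,t)$, and with it $w$ and the phase. By (14), the new units then determine $q$. The encoding is therefore injective, and it uses $k+16m+5$ units.

*Balance.* The vectors in (15) sum to zero. The next block begins with $\hat x$, so the eight products of consecutive vectors are

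$$y,\quad-y,\quad y,\quad-x,\quad\hat x,\quad-\hat x,\quad\hat x,\quad-y.$$

Their sum is $\hat x-x$, which telescopes from block to block. For each new unit, the partial sums of its values and of the products of its consecutive values are thus uniformly bounded along all trajectories. Dividing by the length of the trajectory and taking stationary expectations gives (3).

The first $16m+3$ units remain balanced, since their dynamics does not depend on $q$. The kernel is deterministic, so it is universally optimal. □

## References

- Akrami, H., Alon, N., Chaudhury, B. R., Garg, J., Mehlhorn, K., & Mehta, R. (2022) EFX allocations: Simplifications and improvements. arXiv:2205.07638.
- Ay, N. (2015) Information geometry on complexity and stochastic interaction. *Entropy* 17, 2432–2458.
- Ay, N., & Knauf, A. (2006) Maximizing multi-information. *Kybernetika* 42, 517–538.
- Ay, N., & Wennekers, T. (2003) Dynamical properties of strongly interacting Markov chains. *Neural Networks* 16, 1483–1497.
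- Chaudhury, B. R., Garg, J., Mehlhorn, K., Mehta, R., & Misra, P. (2021) Improving EFX guarantees through rainbow cycle number. *Proceedings of the 22nd ACM Conference on Economics and Computation*.
- de Bruijn, N. G. (1946) A combinatorial problem. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen* 49, 758–764.
- Kanwal, M. S., Grochow, J. A., & Ay, N. (2017) Comparing information-theoretic measures of complexity in Boltzmann machines. *Entropy* 19, 310.
- Linsker, R. (1988) Self-organization in a perceptual network. *Computer* 21(3), 105–117.
- Marcus, B. H., & Siegel, P. H. (1987) On codes with spectral nulls at rational submultiples of the symbol frequency. *IEEE Transactions on Information Theory* 33, 557–568.
- McNaughton, R., & Papert, S. (1971) *Counter-Free Automata*. MIT Press, Cambridge, MA.
- Merkh, T., & Montúfar, G. (2020) Factorized mutual information maximization. *Kybernetika* 56, 948–978.
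- Sauer, N. (1972) On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.
- Shelah, S. (1972) A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics* 41, 247–261.
- Sivashankar, V. (2026) A linear bound on the rainbow cycle number and approximate EFX. arXiv:2607.27455.
- Wennekers, T., & Ay, N. (2005) Finite state automata resulting from temporal information maximization and a temporal learning rule. *Neural Computation* 17, 2258–2290. Section numbers refer to the preprint, *Finite state automata resulting from temporal information maximization*.
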